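# Data-driven approximation of differential inclusions at the minimax rate by Gaussian SVDD

Claude

*Autonomous unpublished manuscript*

***Abstract*— The graph of a differential inclusion can be learned from $N$ recorded states and velocities by the Support Vector Data Description (SVDD) algorithm. It is proven that, for a Gaussian kernel of width $\sigma$, the SVDD envelope locates a boundary of class $C^\beta$ in $\mathbb R^d$ within $\sigma^\beta+1/(N\sigma^{d-1})$, up to logarithms, for every $\beta>1$. Although the kernel and the weights are positive, the accuracy does not saturate. SVDD thus attains the minimax rate $N^{-\beta/(\beta+d-1)}$, up to logarithms, and does so with a data-driven width. The proof determines the infinite stack of layers that support vectors form along a flat boundary, and shows that this stack can be bent to any order.**

## I. Introduction

A system $q'=f(q,u)$ with unknown input is described by a differential inclusion $q'\in F(q)$, that is, by the graph $K\subset\mathbb R^d$ of $F$. Aubin-Frankowski and Petit [1] proposed to learn $K$ from samples of $(q,q')$ with SVDD [2], and to identify the mode of a system by testing membership in the learned graphs. They showed that the Gaussian SVDD set lies within $\sigma\sqrt{2\log N}$ of the data. How close two modes can be and still be told apart depends on a finer question: how accurately does SVDD locate $\partial K$?

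For the Gaussian kernel, SVDD coincides with the one-class SVM [3]. Its soft-margin version is consistent for density level sets [4], and other kernel estimators are consistent for the support [5]. Rates are known for different methods:

- nearly $N^{-1/(d+2)}$ for the Christoffel function [6];
- $N^{-2/(d+1)}$, up to logarithms, for geometric estimators of $C^2$ sets [7];
- the optimal $N^{-\beta/(\beta+d-1)}$, up to logarithms, for piecewise polynomial fits of a $C^\beta$ boundary [8].

SVDD fits no polynomial. Its output is a positive combination of positive kernels, and such estimators usually stop improving at order two.

This article proves that hard-margin SVDD is nevertheless accurate to every order (Proposition 1), and minimax up to logarithms for every $\beta>1$ (Proposition 2). The quadratic program is unchanged. The only post-processing fills the shallow holes of its output.

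The difficulty lies in a boundary layer. For a half-space, the weights concentrate on infinitely many parallel sheets, and the constraints become degenerate at the rate $\exp(-ct^{2/3})$ at depth $t$. A curvature of size $\sigma$ might therefore rearrange the deep sheets, and then the outer ones. We show that the perturbation decays at the same rate as the constraints degenerate.

The closest analytical work concerns another one-dimensional problem, the capacity of the amplitude-constrained Gaussian channel. Li [9] and Fan, Zou, Gao and Wang [10] proved a cube-root law for the spacing of its optimal atoms. Counterparts of the phase shift and zero count of Lemma 4 appear in [9]. Supporting slopes, a half-line equilibrium and a weighted energy estimate appear in [10]. None of their results is used here. To our knowledge, the stability of the infinite layer and its extension to curved boundaries are new.

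Section II sets up the problem. Section III analyzes the layer and proves the main results. Section IV returns to differential inclusions.

## II. Approximating smooth graphs with SVDD

### A. Notations

We write $g$ for the standard Gaussian density in any dimension, and $g_s$ for the one of variance $s$ on $\mathbb R$. The energy of $\rho$ is $\|\rho\|^2\triangleq\langle\rho,g*\rho\rangle$. It is the squared norm of $g*\rho$ in the reproducing kernel Hilbert space $\mathcal H$ of $g$.

For a compact set $K$, $K^{+r}$ is its closed $r$-neighborhood, and $K^{-r}$ is the set of its points at distance at least $r$ from $\partial K$. With $d_H$ the Hausdorff distance, errors are measured by
$$\Delta(K,K')\triangleq\max\{d_H(K,K'),\,d_H(\partial K,\partial K')\}.$$
We set $\Lambda\triangleq\log(1/\sigma)$ and $b^*(\tau)\triangleq\overline{b(\bar\tau)}$. The constants $c,C>0$ may change from line to line. PL stands for the Phragmén–Lindelöf principle in a strip or half-strip.

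### B. The SVDD algorithm and its envelope

Let $X\subset K$ be compact and nonempty, typically a finite dataset. SVDD computes the element $f_\sigma$ of least norm in the closed convex hull of the kernels $e^{-|x-\cdot|^2/(2\sigma^2)}$, $x\in X$. It returns $K_\sigma^{SVDD}=\{f_\sigma\ge\|f_\sigma\|^2\}$ [1, Lemma 1].

Put $U(x)\triangleq f_\sigma(\sigma x)/\|f_\sigma\|^2$. The optimality conditions say that $U=g*\mu$ for a measure $\mu\ge0$ on $X/\sigma$, with
$$U\ge1\ \text{on }X/\sigma,\qquad U=1\ \text{on }\operatorname{supp}\mu.\tag{1}$$
The equality bounds the mass of $\mu$ on unit balls by a constant depending only on $d$. Hence
$$|U(x+iy)|\le Ce^{|y|^2/2},\qquad U(x)\le Ce^{-\operatorname{dist}(x,X/\sigma)^2/4},\tag{2}$$
and each derivative of $U$ is uniformly bounded on $\mathbb R^d$.

Support vectors interior to $K$ lie on the level $U=1$, so $K_\sigma^{SVDD}$ can have shallow holes.

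**Definition 1.** The *envelope* $\hat K_\sigma$ is the union of $K_\sigma^{SVDD}$ and of those connected components of its complement on which $f_\sigma>\|f_\sigma\|^2/2$ everywhere.

### C. The flat boundary layer

Let $\nu_\ell$ solve (1) on the interval $[0,\ell]$. The measure $\rho=1_{[0,\ell]}dt+2\delta_0+2\delta_\ell$ satisfies $g*\rho\ge1$ on $[0,\ell]$ and $\|\rho\|^2\le\ell+C$. Since $\nu_\ell(\mathbb R)=\|\nu_\ell\|^2\le\|\nu_\ell\|\|\rho\|$, we get $\int_0^\ell(g*\nu_\ell-1)\le C$.

Fix a vague limit point $\nu$ as $\ell\to\infty$, and put $W\triangleq g*\nu-1$. Then $|W(x+iy)|\le Ce^{y^2/2}$. On $[0,\infty)$, $W$ is nonnegative and integrable, and it vanishes on $\operatorname{supp}\nu$. Being Lipschitz, it tends to $0$ at $+\infty$. By analyticity,
$$\nu=\sum_{j\ge0}m_j\delta_{t_j},\qquad m_j>0,\qquad t_0<t_1<\dots\to\infty.$$
The gaps are bounded because $g*\nu\ge1$ on $[0,\infty)$. Clearly $W'>0$ on $(-\infty,t_0]$, which forces $t_0=0$. For $j\ge1$ we have $W'(t_j)=0$.

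For $\operatorname{Im}z>0$, define $\mathcal RZ(z)\triangleq\int_0^\infty Z(z-iy)g(y)\,dy$. Direct integration gives
$$\mathcal R[g(\cdot-t)](z)=\tfrac i2\,\mathcal C(z,t),\qquad \mathcal C(z,t)\triangleq\frac{e^{-(z-t)^2/2}}{\pi(z-t)}.$$
Set $S\triangleq\sum_jm_j\mathcal C(\cdot,t_j)$, $R\triangleq\mathcal RW$ and $G\triangleq W(1+S^2)$. In the upper half-plane,
$$R=(iS-1)/2,\qquad G=-4WR(1+R).\tag{3}$$

The zeros of $W$ cancel the poles of $S^2$, so $zG(z)$ is entire. We have $|S(x+iy)|\le Ce^{y^2/2}/|y|$. The sub-mean inequality for $\log|zG|$ on unit discs then gives
$$|zG(z)|\le C(1+|z|)e^{2(\operatorname{Im}z)^2}.\tag{4}$$
Finally, $G\ge W\ge0$ on $(0,\infty)$. Equality $G=W$ holds somewhere in each gap, because $S$ changes sign there.

## III. Theoretical guarantees on set estimation

We take $d\ge2$ and make two assumptions.

**Assumption 1.** $K\subset B(0,L)$ is compact and nonempty, and $\beta>1$. At each point of $\partial K$ there are orthonormal coordinates $(x',t)$, centered at that point, in which $K$ coincides with $\{t\ge\phi(x')\}$ in $B(0,1/L)$. Here $\phi(0)=0$, $\nabla\phi(0)=0$ and $\|\phi\|_{C^\beta}\le L$.

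**Assumption 2.** The data $x_1,\dots,x_N$ lie in $K$, and $\mathbb P(x_i\in B\mid x_1,\dots,x_{i-1})\ge p_{\min}\operatorname{vol}(B)$ for all Borel sets $B\subset K$, with $p_{\min}>0$.

Assumption 2 covers independent samples with a density bounded below. It also covers samples of one trajectory that satisfy a Doeblin condition on $K$.

### A. Structure of the flat layer

We use sequences of changes of variable $z=x_0+\xi\tau$, with $\tau=\tau_1+i\tau_2$ and $\xi\to\infty$, and we pass freely to subsequences. The symbol $\lesssim$ denotes a bound up to a factor $Ce^{C\tau_1^2}$, uniform along the sequence. Limits are locally uniform in $\tau$.

**Lemma 1** (Local oscillation). *Let the functions $Z$ be entire and real on $\mathbb R$, and let $\lambda$ be real with $\lambda/\xi\to\alpha\in\mathbb R$. Suppose that*
$$|Z|\lesssim e^{-\xi^2/2-\lambda\tau}\ \ (\tau\in\mathbb R),\qquad |Z|\lesssim(1+|\tau_2|)^Ce^{\xi^2\tau_2^2/2}\ \ (\tau\in\mathbb C).\tag{5}$$
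*Then, along a subsequence, there is a holomorphic function $b$ on $0<\tau_2<1$ with $|b|\lesssim1$ and*
$$Z=e^{-\xi^2/2+i\xi^2\tau+i\lambda(\tau+i)^2/2}\,[\,b(\tau+i)+o(1)\,],\qquad -1<\tau_2<0,\tag{6}$$
$$\mathcal RZ=e^{i\xi^2\tau+i\lambda\tau^2/2}\,[\,e^{\alpha^2\tau^2/2}b(\tau)+o(1)\,],\qquad 0<\tau_2<1/5.\tag{7}$$
*The bracket in (6) is $\lesssim1$ on the closed strip. The bracket in (7) is $\lesssim1$ on the line $\tau_2=1/6$.*

*Proof.* Let $\tilde b(\tau+i)$ be $Z$ divided by the exponential in (6). By (5), it is $\lesssim1$ for $\tau_2=0$ and $\tau_2=-1$, hence in between by PL. Montel's theorem gives (6).

In the integral defining $\mathcal RZ$, put $y=\xi+v$ and divide by the exponential in (7). The range $\xi\tau_2\le y\le\xi(1+\tau_2)$ contributes
$$\int_{-(1-\tau_2)\xi}^{\tau_2\xi}g(v)\,e^{\lambda\tau v/\xi-i\lambda v^2/(2\xi^2)}\,\tilde b(\tau-iv/\xi)\,dv.$$
This is $\lesssim1$, and it tends to $e^{\alpha^2\tau^2/2}b(\tau)$ by dominated convergence.

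By (5), larger values of $y$ contribute $\lesssim e^{-\xi^2\tau_2^2/2+|\lambda\tau_1|}$. By the bound on $\tilde b$ and symmetry, smaller values contribute $\lesssim e^{-\xi^2(1/2-2\tau_2)+2|\lambda\tau_1|}$. Both are negligible, since $e^{2|\lambda\tau_1|}\lesssim e^{\epsilon\xi^2}$ for each fixed $\epsilon>0$. □

We will also use the following fact.

**(P)** *Let $E$ be entire, with $|E|\lesssim1$ and $E(\tau+i)=e^{i\theta}E(\tau)$, $\theta\in\mathbb R$. Suppose $|E|\le C(e^{p\tau}+e^{p'\tau})$ on $\mathbb R$, where $p\le p'$. Then $E$ is a linear combination of the $e^{\omega\tau}$ with $\omega\in[p,p']\cap(\theta+2\pi\mathbb Z)$.*

Indeed, PL extends the bound to $0\le\tau_2\le1$, and $e^{-\theta\tau}E$ has a Laurent expansion in $e^{2\pi\tau}$.

Put $V\triangleq-\log W$ on $[0,\infty)$, with value $+\infty$ at the zeros of $W$.

**Lemma 2** (No superexponential decay). $\liminf_{t\to\infty}V(t)/t<\infty$.

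*Proof.* Suppose not. Then $V^\star(a)\triangleq\max_{t\ge0}(at-V(t))$ is attained at some $x_a$, and $(V^\star(a)/a)'=V(x_a)/a^2$ almost everywhere.

If $V(x_a)<0.4a^2$ for all large $a$, then $V^\star(a)\le0.4a^2+Ca$, so $W(t)\le e^{-0.6t^2}$ for large $t$. The function $W(\sqrt\zeta)e^{\zeta/2}$ is then of exponential type in the upper half-plane, bounded on $\mathbb R$, and exponentially decaying on $\mathbb R_+$. Such a function vanishes identically [11], which is absurd. So $V(x_a)\ge0.4a^2$ for arbitrarily large $a$.

For such $a$, set $z=V^\star(a)/a+a/6+ap^2/2$, with $p=r+is$. For real $p$,
$$0\le W\le e^{-a^2(p^2/2+1/6)},$$
with equality on the right at some $p_0\ge2/3$. Put $y=\operatorname{Im}z=ars$. Since $|W|\le Ce^{y^2/2}$ on $s=1$, PL gives, for $0\le s\le1$,
$$|W|\le C\big|e^{-a^2(p^2/2+1/6+ip^3/3)}\big|\le Ce^{y^2/2-a^2r^2(1-s)^2/2}.\tag{8}$$

Consider a vertical line of the $z$-plane, given by $r^2-s^2=\varrho^2\ge1/5$ with $r>0$. It meets $s=1$ at the height $\ell=a\sqrt{\varrho^2+1}$. For $0\le s\le 1$ we have $\ell-y\le(1+\varrho^{-2})ar(1-s)$. With $\theta=(1+\varrho^{-2})^{-2}\ge1/36$, it follows that on the whole line
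$$|W|\le Ce^{y^2/2-\theta(\ell-|y|)_+^2/2}.$$
Let $\delta$ be a small constant. At a height $y_0\in[1,\delta\ell]$,
$$|R|\le C\int_{-y_0}^\infty e^{-vy_0-y_0^2/2-\theta(\ell-|v|)_+^2/2}dv\le Ce^{-\ell y_0+(1/\theta-1)y_0^2/2}.$$

Take $p=r+i\delta$ with $r\ge1/2$. Then $y_0=ar\delta$, $\ell y_0\ge a^2\delta(r^2+1/4)$ and $(1/\theta-1)y_0^2\le C\delta^2a^2$. By (3), (8) and symmetry, the function $H\triangleq Ge^{a^2(p^2/2+1/6)}$ satisfies $|H|\le Ce^{-\delta a^2/8}$ on both long sides of the half-strip $\{r\ge1/2,\ |s|\le\delta\}$.

On the short side, $|H|\le e^{Ca^2}$ by (4). This side has harmonic measure at most $Ce^{-\pi/(12\delta)}$ seen from $p_0$. Taking $\delta$ small and then $a$ large gives $|H(p_0)|<1$. This contradicts $G\ge W$. □

**Lemma 3** (Asymptotics of the layer). *There is a positive odd multiple $\lambda_*$ of $2\pi$ with the following property. For large $x$ one can write $G(x)=4A(x)$, with $A(x)=e^{-\xi(x)^2/2}$ and $\xi^2\xi'\to\lambda_*$. As $x\to\infty$, for $z=x+\xi(x)\tau$ and $\tau$ in compact subsets of $|\tau_2|<1/6$,*
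$$\begin{gathered}S=\cot(\Phi/2),\qquad W=G\sin^2(\Phi/2),\\ G=4A(x)e^{-\lambda_*\tau}(1+o(1)),\qquad \Phi=\Phi(x)+\xi(x)^2\tau+\lambda_*\tau^2/2+o(1),\end{gathered}\tag{9}$$
*where $\Phi$ is holomorphic and real on $\mathbb R$.*

*Proof. Step 1: limits at contact points.* Suppose that $W(x_0)=e^{-\xi^2/2}$ and that Lemma 1 applies to $W$. Suppose also that $e^{\xi^2/2+\lambda\tau}W\le w(\tau)+o(1)$ on $\mathbb R$, with $w$ continuous. Evaluating (5) at $z=-1$ gives $x_0\ge c\xi^2$, so $z/x_0\to1$.

By (3), (6) and (7), the entire function $e^{\xi^2/2+\lambda\tau}Gz/x_0$ is $\lesssim1$ on the lines $\tau_2=\pm1/6$. By (4) and PL, the same holds between them. Write its limit as $e^{\alpha^2\tau^2/2}E(\tau)$. Since $G\ge W$, with equality in each gap, and the gaps are bounded,
$$E(0)\ge1,\qquad0\le e^{\alpha^2\tau^2/2}E\le w\quad\text{on }\mathbb R.$$
With $\zeta=\lim e^{i\lambda/2}$, the same formulas give, for small $\tau_2>0$,
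$$E(\tau)=-4\zeta\,b(\tau)\,b^*(\tau-i).\tag{10}$$
This continues $E$ to $\tau_2<1$, and reflection continues it to $|\tau_2|<1$. Comparing (10) with its reflection gives $E(\tau+i)=\zeta^2E(\tau)$. Thus $E$ is entire, and $|E|\lesssim1$.

Contact points come from minorants of $\Xi\triangleq(2V_+)^{3/2}/3$. Suppose that $x_0\to\infty$ and $\Xi(t)\ge\Xi(x_0)+l(t-x_0)$ for $t\ge0$. Here $l$ is a minimum of at most two linear functions, increasing on $\mathbb R_-$. With $\xi^3=3\Xi(x_0)$, we get
$$|W|\le C\exp\Big(-\frac{\xi^2}2\big(1+3l(\tau)/\xi^2\big)_+^{2/3}\Big),\qquad\tau\in\mathbb R.\tag{11}$$
This includes $z<0$, where the minorant is uniformly bounded above. For $z\ge0$, one may take $C=1$ wherever the inner bracket is positive. To pass from (11) to (5), we use $(1+u)_+^{2/3}\ge1+2u/3-Cu^2$.

*Step 2: $\lambda_*\triangleq\liminf\Xi(t)/t$ is finite.* Suppose not. For $\lambda_k=(2k+1)\pi$, let $x_k$ minimize $\Xi(t)-\lambda_kt$, and put $\xi_k^3=3\Xi(x_k)$. The $x_k$ are nondecreasing and tend to infinity.

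On $[x_k,x_{k+1}]$, the supporting line at $x_k$ lies below both $\Xi(t)$ and $\Xi(x_{k+1})$. Hence $V(t)\ge V(x_k)+(t-x_k)\lambda_k/\xi_{k+1}$ there. By Lemma 2, $\lambda_k/\xi_k$ has a bounded subsequence.

Along it, (11) allows us to apply Step 1 with $\lambda=\lambda_k$ and $w=e^{\alpha^2\tau^2/2}$. Then $E$ is bounded on $\mathbb R$ and $E(\tau+i)=-E(\tau)$. By (P), $E=0$, a contradiction.

*Step 3: every large point is near a contact point.* Choose $\lambda_-<\lambda_*<\lambda_+$ with $[\lambda_-,\lambda_+]\cap2\pi\mathbb Z\subset\{\lambda_*\}$. Put $l(t)=\min(\lambda_-t,\lambda_+t)$. Given $x\to\infty$, let $x_0$ minimize $\Xi(t)-l(t-x)$ over $t\ge0$. The minimum exists since $\lambda_-<\lambda_*$, and $x_0\to\infty$ since $\lambda_+>\lambda_*$.

As $l(t-x)-l(x_0-x)\ge l(t-x_0)$, Step 1 applies with $\lambda=0$ and $w=e^{-l}$. By (P), $\lambda_*\in2\pi\mathbb Z$ and $E=e^{-\lambda_*\tau}$.

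If $|x-x_0|/\xi$ tended to infinity, $l(t-x)$ would be affine on bounded $\tau$-intervals. We could then take $w=e^{-\lambda_+\tau}$ or $w=e^{-\lambda_-\tau}$, contradicting $E\le w$. Hence $x=x_0+O(\xi)$.

*Step 4: the phase.* On compact subsets of $|\tau_2|<1/6$, $G$ eventually has no zeros. Then $(S+i)/(S-i)=e^{i\Phi}$ with $\Phi$ holomorphic and real on $\mathbb R$. This gives the first line of (9).

By (6), $|\sin^2(\Phi/2)|=|W/G|\le Ce^{\xi^2|\tau_2|}$. So the harmonic function $\xi^2\tau_2-\operatorname{Im}\Phi$, which is odd in $\tau_2$, is locally bounded below for $\tau_2\ge0$. It is bounded above at each point with $\tau_2>0$, because
$$e^{i\Phi-i\xi^2\tau}=e^{-i\xi^2\tau}R/(1+R)\to b.$$
The Poisson formula in an upper half-rectangle shows that it is locally bounded. Hence $b$ continues across $\mathbb R$ without zeros, and $|b|=1$ on $\mathbb R$. By (10), $b$ has no zeros in $0<\tau_2<1$ either.

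Compare $W=\frac G4(2-e^{i\Phi}-e^{-i\Phi})$ with (6), for small $\tau_2<0$. This gives
$$b(\tau+i)=-\tfrac14e^{-\lambda_*\tau}b(\tau).$$
Thus $b$ is entire, zero-free and of order at most two. So $b=\exp i(\varphi_2\tau^2+\varphi_1\tau+\varphi_0)$ with real coefficients. The last equation forces $\varphi_2=\lambda_*/2$, $\varphi_1=\log4$ and $e^{i\lambda_*/2}=-1$.

Finally, write $x=x_0+\xi\tau_0$. Both $\xi(x)$ and $\Phi'(x)$ equal $\xi+(\lambda_*\tau_0+\log4+o(1))/\xi$. Recentering at $x$ gives (9) along a subsequence of any sequence $x\to\infty$, hence in general. The relation $\xi\xi'=-G'/G$ gives $\xi^2\xi'\to\lambda_*$. □

Extend $\xi$ and $A$ as constants to the left of a large point. Then $\xi^3$ is Lipschitz, so
$$|\xi(t)^2-\xi(x)^2|\le C|t-x|/\xi(x).\tag{12}$$
Since $|W|\le CA$ on $\mathbb R$, Lemma 1 now applies to $W$ at any $x_0\to\infty$, with $\xi=\xi(x_0)$ and $\lambda=0$. By (7) and (9), the limit is
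$$b(\tau)=e^{i\lambda_*\tau^2/2}\lim e^{i\Phi(x_0)}.\tag{13}$$

**Lemma 4** (Nondegeneracy). *We have $\lambda_*=2\pi$. The only real zeros of $W$ are the $t_j$, and $W''(t_j)>0$ for $j\ge1$.*

*Proof.* Write $\lambda_*=2\pi(2k+1)$, and let $u(s,\cdot)=g_s*\nu-1$ for $0<s\le1$. For a large index $J$, define $x=x(s)$ by $\Phi(x)=\Phi(t_J)+\lambda_*s^2/2$. We claim that $u(s,x(s))>0$.

Let $s\le\xi^{-2}$. Comparing residues in (9) gives $m_J=2\pi/\Phi'(t_J)\sim2\pi/\xi$. Hence $m_Jg_s(x-t_J)\ge\sqrt{2\pi}-o(1)>1$.

Let $\xi^{-2}\le s\le1/8$. Since $2\operatorname{Re}R(\cdot+i0)=\nu-1$, a contour shift gives
$$u(s,x)=2\operatorname{Re}\int_{\mathbb R} g_s(t+is\xi)\,R(x+t+is\xi)\,dt.$$
For $|t|\le\xi$ we have $R=e^{i\Phi}/(1-e^{i\Phi})$ and $|e^{i\Phi}|\le1/2$, so $\operatorname{Re}(1-e^{i\Phi})^{-1}\ge1/2$. By (9), $g_s(t+is\xi)e^{i\Phi}$ equals $e^{-s\xi^2/2}g_s(t)$ times a bounded factor, which tends to $1$ for $|t|\le\sqrt\xi$. The range $|t|>\xi$ contributes $O(e^{-\xi^2})$. So $u>0$.

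Let $1/8\le s\le1$. Then $u(s,x)=\int W(x+iy)g_{1-s}(y)\,dy$, with $g_0=\delta_0$. By (6), (9) and (13), for $\tau=iy/\xi$ and $|y|\le15\xi/16$,
$$\frac{W(x+iy)}{A(x)}=2-2e^{-\lambda_*\tau}\cos\big(\Phi(x)+\xi^2\tau+\lambda_*\tau^2/2\big)+o(e^{\xi|y|}).$$
The remaining range is negligible, because $|W|\le CAe^{\xi|y|}$ for $|y|\le\xi$ and $|W|\le Ce^{y^2/2}$ beyond. The two exponentials in the cosine concentrate the integral at $y=\pm(1-s)\xi$. Using $e^{i\lambda_*/2}=-1$, we obtain $u=2A+2e^{-s\xi^2/2}(1+o(1))>0$. This proves the claim.

We now use Sturm's theorem [12]. If a solution of the heat equation does not vanish on two continuous lateral curves, its number of zeros between them, counted with multiplicity, does not increase with time.

Here $u<0$ far to the left, for all $s\le1$. For small $s$ the Gaussian bumps are separated, so $u$ has exactly $2J+1$ zeros to the left of $x(s)$, all simple. At $s=1$ we have $t_{J+k}<x(1)<t_{J+k+1}$, and the atoms alone account for at least $2(J+k)+1$ zeros. Hence $k=0$, and there is no further zero or multiplicity. Since $J$ is arbitrarily large, the lemma follows. □

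Lemmas 3 and 4 give, for $t\ge0$ and $j\ge1$,
$$\begin{gathered}m_j\asymp t_{j+1}-t_j\asymp1/\xi(t_j),\qquad W''(t_j)\asymp(\xi^2A)(t_j),\qquad|W^{(k)}|\le C_k\xi^kA,\\ W(t)\ge cA(t)\min_{i\ge0}(t-t_i)^2,\qquad\xi(t)\sim(6\pi t)^{1/3}\quad(t\to\infty).\end{gathered}\tag{14}$$

### B. Bending the layer

Call a function, or a sequence attached to the $t_j$, *tame* if it is $O(A^{-\gamma})$ for every $\gamma>0$. Call it *small* if its quotient by $A$ is tame. A distribution $T=\sum_j\sum_{k\le k_0}c_{jk}\delta_{t_j}^{(k)}$ is tame if its coefficients are. Variations $a_j$ of the masses and $\eta_j$ of the positions, with $\eta_0=0$, produce
$$\dot\nu\triangleq\sum_j\big(a_j\delta_{t_j}-m_j\eta_j\delta'_{t_j}\big).$$

**Lemma 5** (Linear stability). *Let $T$ be tame, and let $(h_j)_{j\ge0}$ and $(h'_j)_{j\ge1}$ be small, all real. There are tame $(a_j),(\eta_j)$ such that $Z\triangleq g*(T+\dot\nu)$ and all its derivatives are small, and*
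$$Z(t_j)=h_j\ \ (j\ge0),\qquad Z'(t_j)+W''(t_j)\eta_j=h'_j\ \ (j\ge1).\tag{15}$$

*Proof. Step 1: two estimates in $\mathcal H$.* The space $\mathcal H$ consists of the entire functions, real on $\mathbb R$, for which $\|Y\|_{\mathcal H}^2=c\iint|Y(x+iy)|^2e^{-2y^2}dx\,dy$ is finite [13]. The reproducing property gives $|Y(x+iy)|\le C\|Y\|_{\mathcal H}e^{y^2}$.

(a) Fix $k$. For large $x$ and all $Y\in\mathcal H$, the number $Y^{(k)}(x)$ equals a linear combination of the $Y(t_j)$ and $Y'(t_j)$ with $|t_j-x|\le2\xi$, up to an error $O(A(x)^c\|Y\|_{\mathcal H})$. The coefficients are $O(\xi^C)$ and do not depend on $Y$.

To see this, let $|\zeta-x|\le1/\xi$, and integrate
$$\frac{Y(z)\,e^{-(z-\zeta)^2}\sin^2(\Phi(\zeta)/2)}{(z-\zeta)\sin^2(\Phi(z)/2)}$$
around a rectangle. Its horizontal sides are $\operatorname{Im}z=\pm\xi/8$. Its vertical sides pass through points at distance $\xi+O(1)$ from $x$ where $\Phi\equiv\pi$ modulo $2\pi$. By (9), the integral is $O(e^{-c\xi^2}\|Y\|_{\mathcal H})$. The residue theorem, followed by Cauchy's estimates in $\zeta$, proves (a).

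(b) For finitely supported $(a,\eta)$, put $Q\triangleq\|\dot\nu\|^2+\sum_{j\ge1}m_jW''(t_j)\eta_j^2$. Then
$$|a_j|+|\eta_j|\le CA(t_j)^{c-1}Q^{1/2}.$$
For $\eta_j$, (14) even gives the bound $CA(t_j)^{-1/2}Q^{1/2}$.

For $a_j$ with $j\ge1$, test $\dot\nu$ on $Y_j(z)=W(z)e^{-(z-t_j)^2/4}/(z-t_j)^2$. The result is $a_jW''(t_j)/2+m_j\eta_jW'''(t_j)/6$, and its modulus is at most $\|\dot\nu\|\|Y_j\|_{\mathcal H}$. By (6), $|W|\le CA(t_j)^{1/2}$ for $|z-t_j|\le\xi/4$. Outside this disc, $|Y_j|^2e^{-2y^2}\le Ce^{-|z-t_j|^2/2}$. Hence $\|Y_j\|_{\mathcal H}\le CA(t_j)^c$, and (b) follows. For $a_0$, test on $W(z)e^{-z^2/4}/z$.

*Step 2: existence.* By (a), subtracting from $T$ a tame distribution of the form $\dot\nu$ makes $g*T$ belong to $\mathcal H$. This only shifts the unknowns by tame sequences and $h'$ by a small one.

By (b), the linear form $\sum_j(a_jh_j+m_j\eta_jh'_j)-\langle\dot\nu,g*T\rangle$ is continuous for $Q$. Its Riesz representative in the completion solves (15). The series defining $Z$ converges by (b), and $Z\in\mathcal H$.

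By (15), $Z(t_j)$ and $Z'(t_j)$ are $O(A^{1/3})$. So (a) gives $Z=O(A^c)$. Define
$$\mathcal N(t)\triangleq\frac{|Z(t)|}{A(t)}+\sum_j1_{t=t_j}\,\xi(t_j)(|a_j|+|\eta_j|).$$
We have shown that $\mathcal N=o(A^{-\gamma'})$ for some $\gamma'<1$.

*Step 3: $\mathcal N$ is tame.* Suppose that $\mathcal NA^\gamma$ is unbounded for some $\gamma\in(0,\gamma')$. For $\epsilon\to0$, choose $x_0$ where $\mathcal N/(A^{-\gamma}+\epsilon A^{-\gamma'})$ is at least half its supremum. Then $x_0\to\infty$. With $\xi=\xi(x_0)$ and $M=\mathcal N(x_0)$, we have $M\ge e^{\gamma\xi^2/2}$. By (9), (12) and Lemma 4,
$$\mathcal N/M\lesssim1,\qquad\mathcal N/M\le2\max(e^{2\pi\gamma\tau},e^{2\pi\gamma'\tau})+o(1).\tag{16}$$
By (14) and (16), $Z/M$ satisfies (5) with $\lambda=0$. Let $\dot b$ be its limit in Lemma 1, and let $b$ be as in (13).

Introduce the variations
$$\dot S(z)\triangleq\langle T+\dot\nu,\mathcal C(z,\cdot)\rangle,\qquad\dot G\triangleq Z(1+S^2)+2WS\dot S,\qquad\dot\Phi\triangleq-2W\dot S/G.$$
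They satisfy $\dot S=-2i\mathcal RZ$ in the upper half-plane, and
$$Z=\dot G\sin^2(\Phi/2)+\tfrac12G\dot\Phi\sin\Phi.\tag{17}$$

The distribution $\dot\nu$ creates no pole of $W\dot S$. In the principal part of $\dot G$ at $t_j$, $j\ge1$, the unknowns enter only through $Z(t_j)$ and the residue $(m_j/\pi)^2(Z'(t_j)+W''(t_j)\eta_j)$. The terms coming from $T$ carry a Taylor coefficient of $W$. By (9) and (15), the principal parts of $W\dot S$ and $\dot G$ therefore have small coefficients.

Remove these poles by subtracting sums $\sum_jP_j(z)e^{-(z-t_j)^2/\xi^2}$, where $P_j$ is a polynomial in $1/(z-t_j)$ with small coefficients. Since $M\ge e^{\gamma\xi^2/2}$, these sums are $\lesssim e^{-c\xi^2}MA(x_0)$ in $|\tau_2|\le1/6$, outside the discs $|z-t_j|<\xi^{-2}$.

By (3), (6) and (7), $W\dot S$ and $\dot G$ are $\lesssim MA(x_0)$ on $\tau_2=\pm1/6$. PL applies to their holomorphic remainders, whose growth is controlled as in (4). Hence, outside the discs,
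$$\dot\Phi/M\to\varphi,\qquad\dot G/(MG)\to\vartheta,$$
where $\varphi$ and $\vartheta$ are holomorphic in $|\tau_2|<1/6$ and real on $\mathbb R$. Evaluate (17) where $\Phi\equiv\pi$ and where $\Phi\equiv\pi/2$. With (16), this gives
$$|\varphi|+|\vartheta|\le C(e^{2\pi\gamma\tau}+e^{2\pi\gamma'\tau})\quad\text{on }\mathbb R.$$

Above the real axis, $\dot\Phi=-i\mathcal RZ/(R(1+R))$, so $\varphi=-i\dot b/b$. By reflection, $\varphi$ extends to $|\tau_2|<1$, with $|\varphi|\lesssim1$. Below the real axis, $S\to i$ and $\dot G/G=Z/W-S\dot\Phi$. Thus (6) gives
$$\vartheta(\tau)=i\big(\varphi(\tau+i)-\varphi(\tau)\big).$$
This identity and its reflection show that $\vartheta$ is entire and $i$-periodic, with $|\vartheta|\lesssim1$. The interval $[2\pi\gamma,2\pi\gamma']$ contains no multiple of $2\pi$, which is where $\lambda_*=2\pi$ is essential. So $\vartheta=0$ by (P). Then $\varphi$ is $i$-periodic, and $\varphi=0$ for the same reason.

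Now (17), together with the maximum principle in the discs, gives $Z(x_0)=o(MA(x_0))$. If $x_0=t_j$, then $\dot S=-\dot\Phi/(2\sin^2(\Phi/2))$ is $o(M)$ on $|z-t_j|=1/\xi$. Its Laurent coefficients give $a_j=o(M/\xi)$ and $m_j\eta_j=o(M/\xi^2)$, the contribution of $T$ being negligible. Thus $\mathcal N(x_0)=o(M)$, a contradiction.

Therefore $a$ and $\eta$ are tame, and $Z$ is small. Every derivative of $Z$ is tame. The Landau–Kolmogorov interpolation inequality on unit intervals, used with derivatives of arbitrarily high order, shows that each of them is small. □

**Lemma 6** (Curved layer). *Fix an integer $M\ge1$ and $C_0>0$, and put $D=C_0\Lambda^{3/2}$. Let $\psi$ be a polynomial on $\mathbb R^{d-1}$ whose degree and coefficients are bounded by $C_0$. For $\sigma\le\sigma_0(d,M,C_0)$, there is a positive measure*
$$\tilde\nu=\sum_{t_j\le2D}\int_{|x'|\le2D}\tilde m_j(x')\,\delta_{(x',\tilde t_j(x'))}\,dx'$$
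*with $\tilde t_0=\sigma\psi$ and $|\tilde m_j/m_j-1|+|\tilde t_j-t_j|\le\sigma^{1/2}$. In $B(0,D)$, the function $\tilde W\triangleq g*\tilde\nu-1$ satisfies*
$$|\tilde W|\le\sigma^M\ \text{on }\operatorname{supp}\tilde\nu,\qquad\tilde W\ge-\sigma^M\ \text{on }\{t\ge\sigma\psi(x')\}.$$

*Proof.* We seek $\tilde m_j=m_j+\sum_{k=1}^M\sigma^ka_{jk}$ for $j\ge0$, and $\tilde t_j=t_j+\sum_{k=1}^M\sigma^k\eta_{jk}$ for $j\ge1$. All unknowns are polynomials in $x'$ and in the coefficients of $\psi$, with degrees independent of $j$.

In the formal expansion of $\sum_j\tilde m_j\delta_{\tilde t_j}$, the coefficient of $\sigma^k$ is $T_k+\dot\nu_k$. Here $\dot\nu_k$ corresponds to $(a_{jk},\eta_{jk})_j$, while $T_k$ depends only on $\psi$ and on lower orders. Let $Z_k$ be the convolution of $T_k+\dot\nu_k$ with $g$ in the variable $t$. Convolving also in $x'$ gives
$$W_k=Z_k+\sum_{l\ge1}\frac{(\nabla_{x'}^2)^lZ_k}{2^l\,l!},$$
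which is a finite sum. Put $\mathcal W=W(t)+\sum_{k=1}^M\sigma^kW_k(x',t)$.

We require that $\mathcal W(x',\tilde t_j)$ for $j\ge0$, and $\partial_t\mathcal W(x',\tilde t_j)$ for $j\ge1$, vanish through order $\sigma^M$. At order $k$, this prescribes
$$W_k(x',t_j)\qquad\text{and}\qquad\partial_tW_k(x',t_j)+W''(t_j)\eta_{jk}.$$
Each term of the prescribed values is a derivative of $W$ or of some $W_l$, $l<k$, multiplied by known displacements. By induction, these values are small and $T_k$ is tame. Since $\nabla_{x'}^2$ lowers the degree, Lemma 5 solves the equations monomial by monomial, starting from the highest degree in $x'$. The new unknowns are tame, and $W_k$ and its derivatives have small coefficients.

By (14), $A(2D)\ge\sigma^C$. Hence all tame quantities are at most $\sigma^{-o(1)}$ for $|x'|,t\le2D$, which gives the bounds on $\tilde m_j$ and $\tilde t_j$. In $B(0,D+1)$, Taylor's formula shows that $\tilde W-\mathcal W$ and the residuals at the $\tilde t_j$ are at most $\sigma^{M+1-o(1)}$. The truncation at $2D$ costs only $O(e^{-cD^2})$. Moreover,
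$$|\partial_t^l(\mathcal W-W)|\le\sigma^{1-o(1)}A(t),\qquad l=0,1,2.$$

We conclude with (14), for $t\ge\sigma\psi(x')$.

- If $t$ is at distance at least $\sigma^{1/4}$ from all atoms, then $W\ge c\sigma^{1/2}A$, so $\mathcal W>0$.
- Within $\sigma^{1/4}$ of $t_j$, $j\ge1$, the function $\mathcal W$ is convex in $t$, so it lies above its tangent at $\tilde t_j$.
- Within $\sigma^{1/4}$ of $0$, it is increasing in $t$, so it is at least its value at $\tilde t_0$.

In each case $\mathcal W\ge-\sigma^{M+1-o(1)}$. □

**Lemma 7** (Localized energy). *Let $\rho$ be a signed measure on $\mathbb R^d$ with total variation at most $C_0$ on unit balls, and let $0<\kappa\le1$. Let $e$ run over the $2d$ signed basis vectors. Put $\chi=1/\sum_e\exp(\kappa e\cdot x)$ and $\rho_e=\chi\exp(\kappa e\cdot x/2)\rho$. Then*
$$\int\chi\,(g*\rho)\,d\rho\ge\frac12\sum_e\|\rho_e\|^2-C\exp(-1/\kappa^2).$$

*Proof.* Write $\chi(x)=\chi(x)\chi(y)\sum_e\exp(\kappa e\cdot y)$ and symmetrize. The left side becomes
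$$\sum_e\iint\cosh\big(\kappa e\cdot(x-y)/2\big)\,g(x-y)\,d\rho_e(x)\,d\rho_e(y).$$
The Fourier transform of this kernel is $\exp(\kappa^2/8)\cos(\kappa e\cdot\omega/2)\,\hat g(\omega)$. It is at least $\hat g(\omega)/2$ for $|\omega|\le2/\kappa$. For the other frequencies, use $|\hat\rho_e|\le C\kappa^{-d}$ and the Gaussian tail. □

### C. Main results

For any compact $X\subset K$, define the locally missed volume
$$v\triangleq\sup_x\operatorname{vol}\big(\mathcal M\cap B(x,1)\big),\qquad\mathcal M\triangleq\{x\in K/\sigma:\ U(x)<1-\sigma^\beta\}.$$

**Proposition 1** (Accuracy to every order). *Under Assumption 1, there are $\sigma_0$ and $C$, depending only on $d,\beta,L$, such that if $\sigma\le\sigma_0$ and $v\le\Lambda^{-3d}$, then*
$$K^{-r}\subset\hat K_\sigma\subset K^{+r},\qquad\Delta(\hat K_\sigma,K)\le2r,\qquad r\triangleq C\Lambda^{3d}\big(\sigma^\beta\Lambda^{3\beta/2}+\sigma v\big).$$

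In particular, $X=K$ gives $v=0$ and $K\subset K_\sigma^{SVDD}\subset K^{+r}$. For a $C^\infty$ boundary, this error is smaller than every power of $\sigma$.

*Proof.* We measure lengths in units of $\sigma$ and use the coordinates of Assumption 1 at an arbitrary boundary point. All estimates are uniform in this point, in $K$ and in $X$.

Put $\epsilon=\sigma^{\beta-1}\Lambda^{3\beta/2}$, $\kappa=(\beta\Lambda)^{-1/2}$ and $D=C_0\Lambda^{3/2}$. By Taylor's formula, the boundary in $B(0,D+2)$ is within $C\epsilon$ of $\{t=\sigma\psi(x')\}$. Here $\psi$ is a polynomial with bounded degree and coefficients, and $\psi(0)=0$. Take $\tilde\nu$ from Lemma 6, with $M\ge\beta$. Choose $C_0$ so large that $\int_{|x|>D}\chi\,d(\mu+\tilde\nu)\le\sigma^\beta$.

Let $\rho=\mu-\tilde\nu$. By (1),
$$\int\chi(g*\rho)\,d\rho=-\int\chi\tilde W\,d\mu-\int\chi(U-1)\,d\tilde\nu+\int\chi\tilde W\,d\tilde\nu.$$
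Since $\tilde W$ is Lipschitz, $\tilde W\ge-C\epsilon$ on $(K/\sigma)\cap B(0,D)$. Lemma 7 yields
$$\frac12\sum_e\|\rho_e\|^2+\int\chi|U-1|\,d\tilde\nu\le C\kappa^{-d}\epsilon+2\int\chi(1-U)_+\,d\tilde\nu.\tag{18}$$

Consider a point $(x',\tilde t_j)$ in $B(0,D)$. The vertical unit segment above it lies in $K/\sigma$, except for an initial piece of length at most $C\epsilon$. As $U$ is Lipschitz,
$$(1-U)_+(x',\tilde t_j)\le C\epsilon+C\int_{t_j-1}^{t_j+2}1_{\mathcal M}(x',t)\,dt.$$
Multiply by $\chi\tilde m_j$, integrate in $x'$ and sum over $j$. The weight $\chi$ varies by a bounded factor on unit balls, and $\nu$ has bounded mass on unit intervals. So the right side of (18) is at most $C\kappa^{-d}(\epsilon+v)$, which tends to $0$ with $\sigma$. This has two consequences.

First, keep only the sheet $j=0$ in (18). The function $x'\mapsto U(x',\sigma\psi(x'))-1$ has $L^1$ norm at most $C\kappa^{-d}(\epsilon+v)$ on $[-1,1]^{d-1}$. By (2), it is within $\sigma^\beta$ of a polynomial $P$ of degree $O(\Lambda)$ on this cube. Nikolskii's inequality $\|P\|_\infty\le C(1+\deg P)^{2(d-1)}\|P\|_1$ gives
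$$|U(0)-1|\le C\Lambda^{3d-2}(\epsilon+v)\to0.\tag{19}$$

Second, $g*\rho_e\to0$ uniformly. The weights defining $\rho_e$ are at most $1$ and tend to $1/(2d)$ locally uniformly, so $g*\rho\to0$ locally uniformly. Thus $U(x',t)\to1+W(t)$ locally uniformly. By (2), the gradients converge too.

Fix $c_0>0$ such that $W'>0$ on $(-\infty,c_0]$. Fix $T_0$ such that $1+W(-T_0)<1/4$, and such that $U<1/4$ at distance at least $T_0$ from $K/\sigma$. On every inward normal line, $U$ has slope at least $c$ for $-T_0\le t\le c_0$. By (19), it crosses the level $1$ within $r_1=C\Lambda^{3d-2}(\epsilon+v)$ of the boundary.

Every point lies on the normal through a nearest boundary point. Hence each exterior point at distance more than $r_1$ is joined, within $\{U<1\}$, to a point where $U<1/2$. It is therefore outside the envelope.

Interior points of depth in $[r_1,c_0]$ satisfy $U\ge1$. A component of $\{U<1\}$ containing a deeper point cannot cross this collar, so it stays in $K/\sigma$. There $U>1/2$, since otherwise the Lipschitz bound would give $v\ge c$. Such a component is therefore filled.

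This proves the inclusions. Finally, in the original units, each normal segment of half-length $2r$ centered on $\partial K$ has one end in $K^{-r}$ and the other outside $K^{+r}$. It thus meets $\partial\hat K_\sigma$, and the bound on $\Delta$ follows. □

Let $\Sigma_N$ be the set of powers of $2$ between $N^{-1/d}(\log N)^5$ and $1/\log N$.

**Proposition 2** (Main result: Minimax optimality of Gaussian SVDD). *Under Assumptions 1 and 2, let $X=\{x_1,\dots,x_N\}$. There are $C$ and $N_0$, depending only on $d,\beta,L,p_{\min}$, such that for $N\ge N_0$, with probability at least $1-1/N$, for all $\sigma\in\Sigma_N$,*
$$\Delta(\hat K_\sigma,K)\le C\sigma^\beta(\log N)^{3d+3\beta/2}+C\,\frac{(\log N)^{4d+1}}{N\sigma^{d-1}}.\tag{20}$$
*For $\sigma\asymp N^{-1/(\beta+d-1)}$, this is at most $N^{-\beta/(\beta+d-1)}(\log N)^C$.*

*Conversely, let $L$ be large and $p_{\min}$ small. Every estimator has error at least $cN^{-\beta/(\beta+d-1)}$, with probability at least $1/4$, for some admissible model.*

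*Proof.* Fix $\sigma\in\Sigma_N$. Choose $C\sigma^{-d}$ balls of radius $2$ such that each unit ball meeting $K/\sigma$ lies in one of them. On each ball, truncate Taylor series at degree $C\Lambda$ and round the coefficients. This gives a deterministic family of $\exp(C\Lambda^{d+1})$ polynomials that approximates every function satisfying (2) within $\sigma^\beta/3$.

If $P$ approximates $U$ on such a ball, then in that ball the set $\{P<1-\sigma^\beta/2\}$ contains $\mathcal M$. By (1), it contains no data point. By Assumption 2, a fixed subset of $K/\sigma$ of volume $w$ is missed by the data with probability at most $\exp(-p_{\min}N\sigma^dw)$.

A union bound over polynomials, balls and widths gives, with probability at least $1-1/N$,
$$v\le C(\log N)^{d+1}/(N\sigma^d)\qquad\text{for all }\sigma\in\Sigma_N.$$
For large $N$ this is at most $\Lambda^{-3d}$, and Proposition 1 gives (20).

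The lower bound is the classical two-point argument [8]. Take the uniform laws on the unit ball and on the same ball with a smooth dent of width $h=N^{-1/(\beta+d-1)}$ and depth $ch^\beta$. The dent has volume $O(c/N)$. For small $c$, the laws of the two samples are within $1/2$ in total variation, while the two sets are at distance of order $h^\beta$. □

### D. Further results

The width can be selected without knowing $\beta$, $L$ or $p_{\min}$, by Lepski's method [14]. Put $s(\sigma)\triangleq(\log N)^{4d+2}/(N\sigma^{d-1})$. Let $\hat\sigma$ be the largest $\sigma\in\Sigma_N$ such that $\Delta(\hat K_\sigma,\hat K_{\sigma'})\le2s(\sigma')$ for all $\sigma'\le\sigma$ in $\Sigma_N$.

**Corollary 1** (Adaptive width). *Under Assumptions 1 and 2, for large $N$ and with probability at least $1-1/N$,*
$$\Delta(\hat K_{\hat\sigma},K)\le r_N\triangleq N^{-\beta/(\beta+d-1)}(\log N)^C.$$

*Proof.* Let $\sigma_*$ be the largest width in $\Sigma_N$ for which the first term of (20) is at most $s(\sigma)/2$. Then $\sigma_*=N^{-1/(\beta+d-1)}(\log N)^{O(1)}$. On the event (20), the error is at most $s(\sigma)$ for all $\sigma\le\sigma_*$. Hence $\hat\sigma\ge\sigma_*$, and the triangle inequality gives $\Delta(\hat K_{\hat\sigma},K)\le3s(\sigma_*)$. □

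## IV. Application to trajectories and detection of modes

Let $K$ be the graph of $F$, and let $\hat F$ be the set-valued map whose graph is $(\hat K_{\hat\sigma})^{+r_N}$.

**Corollary 2.** *On the event of Corollary 1, the following hold.*

*i) Every trajectory of $F$ is a trajectory of $\hat F$. Every pair $(q,q')$ at distance more than $2r_N$ from $K$ lies outside the graph of $\hat F$.*

*ii) Suppose that $F$ has nonempty values and is $\ell$-Lipschitz on an open set $\Omega$. Fix a compact set $\Omega_0\subset\Omega$ and a horizon $t_f$. For large $N$, every trajectory of $\hat F$ that stays in $\Omega_0$ on $[0,t_f]$ is within $2(1+\ell)t_fe^{\ell t_f}r_N$ of a trajectory of $F$ with the same initial state.*

*Proof.* The graph of $\hat F$ lies between $K$ and $K^{+2r_N}$, which proves i). Along a trajectory as in ii), it follows that $\operatorname{dist}(q',F(q))\le2(1+\ell)r_N$ almost everywhere. Filippov's theorem [15] states that an arc with defect at most $\delta$ lies within $\delta t_fe^{\ell t_f}$ of a solution with the same initial state, provided that $F$ is $\ell$-Lipschitz on this tube. This proves ii). □

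For finitely many modes, each learned in this way, the membership test of [1] never discards the true mode, with high probability. It discards a wrong mode as soon as the observed pair is more than $2r_N$ away from the graph of that mode. The two models in the proof of Proposition 2 show that no method trained on $N$ samples can improve this resolution by more than logarithmic factors.

## V. Conclusion and perspectives

The Gaussian SVDD envelope exploits all the smoothness of a graph and is minimax up to logarithms. The reason is that the outermost sheet of support vectors pins the decision level to the boundary, while the deeper sheets adjust to the curvature without being destroyed.

The results concern noiseless data and full-dimensional graphs with a smooth boundary. The powers of the logarithm have not been optimized. Corners call for other model layers, and the soft margin adds an upper constraint on the weights. Whether these layers are stable in the sense of Lemma 5 is left open.
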